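# Order-Optimal Timely Event Detection by Networked Learners in the Realizable Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $K$ networked learners must detect $N$ events from binary local predictions that travel one link per time slot. It does not know when events begin, and feedback arrives up to $\bar Z$ slots late. We assume error-free links and labels given by a weighted majority of the $K_L$ learners within an unknown distance $L$. We give a deterministic scheme that detects, with delay below $L$, all but**

$$2N_L^{dur}+O\Big(K_L^2\Big(\frac{\bar Z}{L}+\frac{L}{\log(L+1)}\Big)\Big)$$

**events, where $N_L^{dur}$ counts the events shorter than $L$ slots. This corrects and strengthens the main theorem of Canzian and van der Schaar. On explicit large networks with $L\ge3$, no scheme can improve the order of either learning term or, if $\bar Z\ge L$, the coefficient 2. With $O(K\sqrt N)$ further exceptions, the scheme can detect each event as soon as the received predictions determine its label. This cost is optimal in the worst case when $(160K)^2\le N\le 2^{K/4}/K^2$. The scheme takes exponential time. A randomized polynomial-time version achieves the first bound with an extra factor $\log K_L$ in the learning terms.**

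***Index Terms*—Event detection, networked learners, mistake bounds, delayed feedback, early classification.**

## I. Introduction

A router that watches for an attack hears from its neighbors at once and from distant routers later. Waiting makes its decision safer, but the attack may be over by then. The router has to learn both how to combine the reports and how long to wait for them.

Canzian and van der Schaar [1] formalized this problem and proposed the Cluster Weighted Majority scheme. Consider a learner with eccentricity $\epsilon$, and suppose that the learners within distance $\epsilon^I$ suffice to determine the labels. Their main result, Theorem 1 of [1], states that the fraction $P$ of mis-detected events satisfies

$$NP\le \alpha(\epsilon^I-1)^2N+\epsilon N_\epsilon^{dur}+\epsilon^I-1+\epsilon\,[K(K+1)+\bar Z], \tag{1}$$

where $\alpha$ trades accuracy against delay. A companion theorem bounds the average delay by $\epsilon^I-1$ plus a term that grows as $\alpha$ decreases.

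This paper improves (1) and determines how far it can be improved. With $L=\epsilon^I$, the bound in the abstract has no term in $\alpha$ and depends only on the part of the network within distance $L$. It counts late detections as well as mis-detections. Each of its three terms has a matching worst-case lower bound. One of these lower bounds shows that no scheme satisfies (1) in general, because the coefficient of $\bar Z$ is too small.

We then replace the common deadline $L$ by a deadline for each event, namely the moment at which a learner who knew the true weights could be sure of the label. We find the optimal trade-off between meeting these deadlines and avoiding mis-detections.

The scheme lets large clusters supply provisional labels to smaller ones, through a cascade of radii that halve at each step. As a result, the price of late feedback and the price of not knowing $L$ are added instead of multiplied.

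Section II discusses earlier work and Section III fixes the model. Section IV describes the scheme, Section V states its guarantees, and Section VI states the lower bounds. Section VII concludes. The proofs are in the appendices.

## II. Related Works

In *mistake-bound learning*, the halving algorithm [2] learns threshold functions of $k$ bits with at most $k^2$ mistakes, since there are at most $2^{k^2}$ of them for $k\ge2$ [3]. Maass and Turán [4] proved a quadratic lower bound and gave a polynomial-time algorithm with $O(k^2\log k)$ mistakes. Our polynomial-time version follows their geometric approach, and our hard instances extend the classical quadratic construction. The proof of (1) instead uses a margin of $1/\sqrt k$ for all threshold functions, which fails because some require exponentially large weights [5].

With *delayed feedback*, the standard reductions multiply the mistake bound by the number of outstanding rounds [6], [7]. The direct way to combine these tools here is to run halving on the smallest cluster not yet ruled out. This costs order $K_d^2(1+\bar Z/L)$ at each level $d\le L$, hence up to $K_L^2(L+\bar Z)$. We know of no better published guarantee for this problem. Our bound saves a factor $\log L$ in the first term and a factor $L$ in the second.

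In *learning with abstentions* [8], [9], a learner predicts only when a large majority of the surviving hypotheses agree. Our vote uses this idea. Differently from that setting, an abstention passes the decision to a larger class, and the first adequate class is unknown.

In *apple tasting* [10], feedback is one-sided. Chase and Mehalel [11] raise the weights of the experts that were not followed and act when the weight reaches a fixed threshold. Our credit rule is an adaptation of theirs, and Theorem 4 is an analogue of their lower bound for experts. We prove it for threshold functions and randomized schemes, with all labels revealed.

Work on *early classification* [12], [13] stops reading features once a statistical criterion is met. Training early predictors on the outputs of later ones is also an established practice [14]. In contrast, our guarantees hold for every realizable sequence, with unknown event boundaries.

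## III. The Distributed Learning Setting

We use the model of [1], fix one learner $i$, and omit its index. Logarithms are in base 2, except for $\ln$.

The network is connected and has $K\ge2$ learners. Let $\mathcal K_d$ be the set of learners within distance $d$ of $i$, including $i$, and let $K_d=|\mathcal K_d|$. The eccentricity $\epsilon$ is the largest distance from $i$. Thus $K_d\ge d+1$ for $d\le\epsilon$.

Event $e_\ell$, $1\le\ell\le N$, occupies the slots $t_\ell,\dots,t_{\ell+1}-1$, and its duration is $T_\ell=t_{\ell+1}-t_\ell$. It has a label $y_\ell\in\{\pm1\}$ and a vector of local predictions $s_\ell\in\{\pm1\}^K$. We write $s^n$ for the vector in slot $n$. A *run* is a maximal interval of slots with the same vector.

At time $m\ge n$, slot $n$ has *age* $m-n+1$. When its age is $d$, the learner knows $s^n$ on $\mathcal K_d$. At every time the learner outputs a prediction in $\{\pm1\}$. The feedback $(t_\ell,t_{\ell+1},y_\ell,s_\ell)$ arrives at the end of slot $t_{\ell+1}+Z_\ell$, where $0\le Z_\ell\le\bar Z$.

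A *rule* is a Boolean function $f(s)=\operatorname{sgn}(w_0+\sum_jw_js_j)$. Let $H_d$ be the set of rules that can be written with $w_j=0$ for all learners $j\notin\mathcal K_d$. Then $|H_d|\le2^{K_d^2}$ [3]. A rule is *consistent* if it gives the label of every event.

We assume that a consistent rule exists. The information eccentricity $\epsilon^I$ is the least $d\ge1$ for which $H_d$ contains one. Our upper bounds hold for every $L$ between $\epsilon^I$ and $\epsilon$. They therefore also cover the convention of [1], where consistency is required on all possible events.

## IV. The Proposed Learning Scheme

### A. Performance metrics

As in [1], an event is *detected with delay $\tau$* if the output is wrong in its first $\tau$ slots and right in all its remaining slots, of which there is at least one. Let $N^{det}$ be the number of detected events, $P=1-N^{det}/N$, and $D$ their average delay. An event *meets the deadline $d$* if it is detected with delay at most $d-1$.

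The *decision radius* $r_f(s)$ is the least $d\ge1$ such that $f$ is constant on the vectors that agree with $s$ on $\mathcal K_d$. The learner can recognize this radius, and compute $f(s)$, when a slot with vector $s$ reaches age $r_f(s)$.

For a consistent $h\in H_L$, put $r_\ell=r_h(s_\ell)\le L$. Let $F_L$ be the number of events that miss the deadline $L$, and $F_h$ the number of events $e_\ell$ that miss the deadline $r_\ell$. Then

$$NP\le F_L\le F_h .$$

Finally, $N_L^{dur}$ counts the events with $T_\ell<L$, and $N_h^{und}$ counts the *undecidable* events, those with $T_\ell<r_\ell$.

### B. Provisional labeling rule

Give each rule $f$ the prior weight $\pi(f)=2^{-K_d^2-d}$, where $d\ge1$ is least with $f\in H_d$. These weights sum to less than 1.

Slots covered by feedback carry their true labels. Other slots may carry provisional labels, which are recomputed at every time. We write $U_d$ for the set of rules in $H_d$ that agree with all feedback and with the current provisional labels of all slots of age at least $d$.

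Let $R^*$ be the least number in $\{1,2,4,\dots\}$ that exceeds every feedback delay observed so far and for which some rule in $H_{R^*}$ agrees with all feedback. Labels are assigned by the *tiers* $R=R^*,R^*/2,\dots,1$, in this order.

### C. Decision rule

Each slot stays *open* until it is *closed* with a permanent verdict. It can be closed in two ways. The first is a vote, with tolerance $\theta_d=1/\sqrt{d+3}$ at age $d$. The second uses a *credit* $u(f)$ kept for each rule.

A rule $f$ is *refuted* at the current time if some labeled slot $n$ has age at least $r_f(s^n)$ and a label different from $f(s^n)$. Ties are resolved in favor of $+1$.

**Algorithm** Cascaded Cluster Majority (CCM)

*Parameters:* $1\ge\eta_1\ge\eta_2\ge\dots\ge0$. *Initialization:* $u=\pi$.

At each time $m$:

1. Receive the local predictions, open slot $m$, erase all provisional labels, and compute $R^*$.
2. For $R=R^*,R^*/2,\dots,1$, compute $U_R$. If it is empty, leave this loop. Otherwise label each unlabeled slot of age at least $R$ by the $\pi$-weighted majority of this set.
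3. Test each open slot $n$, oldest first. Let $d$ be its age.
   - *Vote.* If $U_d\neq\emptyset$ and at least a fraction $1-\theta_d$ of its rules give the value $c$ on $s^n$, close the slot with verdict $c$.
   - *Pledge.* Otherwise, each unrefuted $f$ with $r_f(s^n)=d$ pledges the amount $u(f)$ to the label $f(s^n)$, without losing credit. If the amounts pledged for this slot to one label $c$, summed over all ages, reach 1, close it with verdict $c$.
   - *Promotion.* If the slot is still open and begins the $k$-th run, multiply by $1+\eta_k$ the credit of each rule that has just pledged.
4. Output the verdict of the closed slot with the largest index, or $+1$ if there is none.

CCM is not given $L$, $\bar Z$ or $N$. If all $\eta_k$ are zero, pledges never close a slot and can be omitted.

## V. Performance Guarantees for CCM

Throughout this section, $L\le\epsilon$ and $h\in H_L$ is any consistent rule. Put $\Lambda=K_L(K_L+1)$ and

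$$B=12\sum_{k=1}^N\eta_k+C\,K_L^2\Big(\frac{\bar Z}{L}+\frac{L}{\log(L+1)}\Big),$$

where $C$ is a sufficiently large absolute constant.

### A. Regular events

The *span* of $e_\ell$ consists of the times from $t_\ell$ to $t_{\ell+1}+L-2$, truncated at the end of the sequence. A time is *clean* if all labels assigned in Step 2 are correct. An event is *regular* if its whole span is clean and none of its slots receives a wrong verdict or remains open after the test at age $L$.

**Lemma 1.** *A set of events whose ending times are at least $L$ apart contains at most $B/2$ irregular events.*

*Proof:* See Appendix A. ∎

### B. Mis-detection and delay bounds

**Theorem 1.** *On every realizable sequence, CCM satisfies*

$$NP\le F_L\le 2N_L^{dur}+B. \tag{2}$$

*Proof:* See Appendix B. ∎

**Remark 1.** Take $\eta_k=0$ and $L=\epsilon^I$, and compare (2) with (1). The term in $\alpha$ disappears. The term $\epsilon N_\epsilon^{dur}$ becomes $2N_L^{dur}$, which is never larger. The term $\epsilon K^2$ becomes $O(K_L^2L/\log(L+1))$. The coefficient of $\bar Z$ becomes $O(K_L^2/L)$. This can exceed the coefficient in (1), and Theorem 3 shows that it is necessary.

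**Corollary 1.** *For each $\delta\in(0,1)$ there is a randomized scheme, whose running time in slot $m$ is polynomial in $K$, $m$ and $\log(1/\delta)$, such that with probability at least $1-\delta$*

$$F_L\le2N_L^{dur}+O\Big(K_L^2\log K_L\Big(\frac{\bar Z}{L}+\frac{L}{\log(L+1)}\Big)\Big).$$

*Proof:* See Appendix C. ∎

Positive rates $\eta_k$ allow CCM to meet the individual deadlines.

**Theorem 2.** *Suppose that $\eta_N>0$, and let $G=(L+1)(LB+\Lambda/\eta_N)$. Then CCM satisfies*

$$F_h\le2N_L^{dur}+B+\Lambda/\eta_N, \tag{3}$$

$$F_h\le2N_h^{und}+G, \tag{4}$$

$$N^{det}D\le\sum_{e_\ell\text{ detected}}(r_\ell-1)+4(\bar Z+L)\,G. \tag{5}$$

*Proof:* See Appendix D. ∎

The choice $\eta_k=\min\{1,K/\sqrt k\}$ gives $\sum_{k\le N}\eta_k\le2K\sqrt N$ and $\Lambda/\eta_N\le2K_L^2+2K\sqrt N$. Substituting these in (3) and (4) yields the following.

**Corollary 2.** *With these rates,*

$$F_h\le2N_L^{dur}+O\Big(K\sqrt N+K_L^2\Big(\frac{\bar Z}{L}+\frac{L}{\log(L+1)}\Big)\Big).$$

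*For a fixed network and fixed $\bar Z$, also $P\le2N_h^{und}/N+O(N^{-1/2})$.*

**Remark 2.** The long-run mis-detection probability is thus controlled by the events that end before their own label is determined. These can be rare even when most events are shorter than $\epsilon^I$.

## VI. Lower Bounds

Consider the network formed by a path $i=v_0,v_1,\dots,v_\epsilon$, with the other $K-\epsilon-1$ learners attached as leaves to $v_1$. We assume $\epsilon\ge3$ and $K\ge\max\{2\epsilon,K_0\}$, where $K_0$ is an absolute constant. Below, $c_0>0$ is another absolute constant.

The scheme is arbitrary and may be randomized. Each sequence is fixed before the scheme draws its random bits.

**Theorem 3.** *On this network, the following hold for every scheme.*

*(a) For $3\le L\le\epsilon$ and $\bar Z\ge0$, there is a sequence with $\epsilon^I=L$ and all durations $L$ on which the expected number of mis-detections is at least $c_0K^2(1+\bar Z/L)$.*

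*(b) For $\bar Z=0$, there are $L\le\epsilon$ and a sequence with $\epsilon^I\le L$ and all durations $\epsilon$ on which $\mathbb EF_L\ge c_0K^2\epsilon/\log\epsilon$.*

*(c) For $3\le L\le\epsilon$, $\bar Z\ge L$ and $0\le\gamma<2$, there are arbitrarily long sequences with $\epsilon^I\le L$ on which $\mathbb EF_L\ge\gamma N_L^{dur}+(2-\gamma)N/12$.*

*Proof:* See Appendix E. ∎

**Remark 3.** The three parts match the three terms of (2) with $\eta_k=0$. The sequence in (a) has $N=\Theta(K^2(1+\bar Z/L))$ events, and at least $N/2-1$ are mis-detected in expectation. For $L=\epsilon=3$, $\alpha\le1/16$, and large $K$ and $\bar Z$, this contradicts (1).

**Theorem 4.** *Let $\bar Z=0$ and $K^2\le M\le\min\{N/160,\,2^{K/8}\}$. For every scheme on this network, there are $N$ events of duration $\epsilon$ and a consistent $h\in H_3$ such that either the expected number of mis-detections is at least $M$, or $\mathbb EF_h\ge c_0K^2N/M$.*

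*Proof:* See Appendix F. ∎

**Remark 4.** On such sequences, CCM with $\eta_k=M/N$ has $O(M)$ mis-detections and $F_h=O(M+K^2N/M)$. The trade-off is therefore tight, up to constants, for $M\le K\sqrt N$ in the stated range. Taking $M=K\sqrt N$ shows that the term $K\sqrt N$ in Corollary 2 is optimal for $(160K)^2\le N\le2^{K/4}/K^2$.

## VII. Conclusions and Future Work

For realizable sequences and error-free links, we determined the worst-case order of each term in the number of missed or late events. We also obtained the optimal cost, over an exponentially long range of horizons, of detecting each event as soon as its label is determined.

Several questions remain. We have no polynomial-time version of Theorem 2. The lower bounds concern one family of networks, and other topologies may allow better guarantees. We have not treated link failures or noisy labels.

## Appendix A: Proof of Lemma 1

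*Preliminaries.* Every rule in $H_L$ has $\pi(f)\ge2^{-K_L^2-L}\ge2^{1-\Lambda}$. With $Y=\bar Z+L$, we always have $R^*<2Y$.

While a slot stays open, less than 1 has been pledged to each label. The promotions for run $k$ therefore add at most $2\eta_k$ to the total credit. Hence

$$\sum_fu(f)\le1+2\sum_{k\le N}\eta_k \tag{6}$$

at all times.

At a clean time, $h$ is unrefuted and belongs to $U_R$ for every tier $R\ge L$. The top tier is never empty. So the loop in Step 2 labels slots at some tier smaller than $2L$, and

$$\text{at a clean time, every slot of age at least }2L\text{ is correctly labeled.} \tag{7}$$

Let $\ell_1<\ell_2<\cdots$ index the given events. Put $\ell_a=0$ for $a\le0$, and $\ell_a=N$ beyond the last index. For a time $m$ in the span of $e_{\ell_a}$, the spacing of the ending times gives two facts:

- (i) all slots up to $m$ belong to events of index at most $\ell_{a+1}$;
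- (ii) for each integer $g\ge0$, all events $e_\ell$ with $\ell\le\ell_{a-1-g}$ satisfy $t_{\ell+1}\le m-gL$.

Let $V_d(a)$ be the set of rules in $H_d$ that agree with the first $\ell_a$ events.

We use the following counting principle. Let $\psi:\mathbb Z\to[0,1]$ be nonincreasing, with all positive values at least $2^{-A}$, and let $0<\beta<1$. Then the number of $a$ with $\psi(a-1-g)>0$ and $\psi(a+1)\le\beta\psi(a-1-g)$ is at most

$$(g+2)\Big(1+\frac{A}{\log(1/\beta)}\Big). \tag{8}$$

Indeed, suppose that $J$ such indices lie in one residue class modulo $g+2$. The last of them satisfies $2^{-A}\le\psi(a-1-g)\le\beta^{J-1}$.

We now count the irregular events in five classes.

*1) The span contains an overdue time.* Call $m$ *overdue* if some event with $t_{\ell+1}\le m-2R^*$ still lacks feedback. Take the first overdue time and such an event. Then $Z_\ell\ge2R^*$, and its feedback arrives within $Z_\ell$ slots. From then on $R^*>Z_\ell$.

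Repeat this with the next overdue time after that arrival. The overdue times are covered by intervals whose lengths are bounded by delays that start from at least 2 and at least double each time. There are at most $\log Y$ intervals, of total length at most $2\bar Z$.

An interval of length $x$ meets at most $x/L+3$ of our spans. To see this, extend it by $L-1$ slots to the left. Every event concerned intersects the extension, and all but the last end in it. This class therefore has at most $2\bar Z/L+3\log Y$ events.

*2) The span contains a time that is neither overdue nor clean.* At that time, let $R$ be the largest tier that assigns a wrong label, and let $U_R$ be the nonempty set it uses. All labels defining $U_R$ are correct.

Put $g=\lceil2R/L\rceil$. The events in (ii) ended at least $2R$ slots earlier. If $R=R^*$, their feedback has arrived. Otherwise their slots were labeled before tier $R$ began. Together with (i), this gives

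$$V_R(a+1)\subseteq U_R\subseteq V_R(a-1-g).$$

At least half of the weight of $U_R$ is wrong on a slot up to $m$. Hence $\pi(V_R(a+1))\le\frac12\pi(V_R(a-1-g))$.

The positive values of $\pi(V_R(\cdot))$ are at least $2^{1-\Lambda}$. For $R<L$ this holds because $H_R\subseteq H_L$, and for $R\ge L$ because $h\in V_R(\cdot)$. By (8), tier $R$ accounts for at most $(2R/L+3)\Lambda$ events. Summing over the powers of two below $2Y$ gives at most $\Lambda(8Y/L+3\log Y+6)$.

The remaining irregular events have clean spans. By (i), (ii) and (7), throughout such a span

$$V_d(a+1)\subseteq U_d\subseteq V_d(a-3),\qquad d\le L. \tag{9}$$

*3) A vote at an age $d\le L$ gives a wrong verdict.* Then (9) gives $|V_d(a+1)|\le\theta_d|V_d(a-3)|$, and $V_d(a-3)$ is nonempty. Apply (8) with $\psi=2^{-K_d^2}|V_d|$ and $g=2$. Level $d$ accounts for at most $4(1+2K_d^2/\log(d+3))$ events.

*4) The vote at age $L$ does not close a slot.* The set $U_L$ contains $h$, and less than a fraction $1-\theta_L$ of it gives the true label. Thus $|V_L(a+1)|\le(1-\theta_L)|V_L(a-3)|$. By (8), there are at most $4(1+K_L^2\sqrt{L+3})$ such events.

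*5) Pledges give a wrong verdict at an age at most $L$.* Choose such a slot in $e_{\ell_a}$, and let $Q_a$ be the set of rules that pledged to the wrong label. A rule pledges at most once per slot, and credits never decrease. So the final credit of $Q_a$ is at least 1.

If $a'\ge a+3$ is also in this class, then by (ii) and (7) every rule of $Q_a$ is refuted throughout the span of $e_{\ell_{a'}}$. Hence $Q_a\cap Q_{a'}=\emptyset$. By (6), this class has at most $3(1+2\sum_{k\le N}\eta_k)$ events.

These classes cover all irregular events. We have $\log Y\le\log L+2\bar Z/L$. Moreover, each of $\log L$, $\sqrt{L+3}$ and $\sum_{d\le L}1/\log(d+3)$ is $O(L/\log(L+1))$. The five bounds thus sum to at most $B/2$. ∎

## Appendix B: Proof of Theorem 1

Call an event *good* if it is regular and lasts at least $L$ slots. Events of duration at least $L$ have ending times at least $L$ apart. By Lemma 1, at most $N_L^{dur}+B/2$ events are not good.

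Call the closed slot of largest index the *pointer*. It never moves backward. Suppose that $e_\ell$ and $e_{\ell-1}$ are good. Slot $t_{\ell-1}$ closes before $e_\ell$ begins, so during $e_\ell$ the pointer stays in these two events. All their verdicts are correct.

The output is therefore $y_{\ell-1}$ until the pointer enters $e_\ell$, and $y_\ell$ afterward. If slot $t_\ell$ closes at age $\rho\le L$, then $e_\ell$ meets the deadline $\rho$. For a good first event the same holds, with $+1$ in place of $y_{\ell-1}$.

An event can thus miss the deadline $L$ only if it or its predecessor is not good. This proves (2). ∎

## Appendix C: Proof of Corollary 1

We use two published facts.

- A threshold function of $k$ bits has an integer weight vector with entries of magnitude at most $A_k=2^{O(k\log k)}$ whose affine form never vanishes on the cube [3].
- The volume of a rational polytope can be estimated within a factor $1.01$, with failure probability $\delta'$, in time polynomial in its description and $\log(1/\delta')$ [15].

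Run CCM without pledges. In the votes, replace $H_d$ by the cube of weight vectors $[-1,1]^{K_d+1}$, with its uniform probability $\nu_d$. In tier $R$, use the disjoint union of these cubes for $d\le\min\{R,\epsilon\}$, with measure $\sum_d2^{-d}\nu_d$.

Divide the integer vector of a rule by $2A_k$, where $k=K_d$. Changing each coordinate by at most $1/(4A_k(k+1))$ preserves the rule. So the vectors representing any rule of $H_d$ have $\nu_d$-measure at least $2^{-O(K_d^2\log K_d)}$.

Up to boundaries, each set to be measured is a union of polytopes, one in each cube. Emptiness is decided by linear programming. Estimate the measure supporting each label, allowing failure probability $\delta/(2j^2)$ for the $j$-th volume estimate. With probability at least $1-\delta$, all estimated fractions are correct within a factor $1.03$.

Appendix A now applies with $A=O(K_L^2\log K_L)$ in every use of (8). The ratios $\beta$ in classes 2, 3 and 4 become $0.52$, $1.03\theta_d$ and $1-\theta_L/1.03$. Class 5 is empty. Appendix B is unchanged. ∎

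## Appendix D: Proof of Theorem 2

A promoted rule has just pledged for a slot that stayed open, so its credit before the promotion is less than 1. If $h$ is promoted $J\ge1$ times, then $2^{1-\Lambda}(1+\eta_N)^{J-1}<1$. Since $\log(1+\eta_N)\ge\eta_N$, we get $J\le\Lambda/\eta_N$.

Suppose that a regular event $e_\ell$ begins a run. Then $h$ is unrefuted throughout its span. Either slot $t_\ell$ closes by age $r_\ell$, or $h$ is promoted on that slot.

*Proof of (3).* Consider a good event that is first or has a good predecessor, as in Appendix B. If it does not begin a run, its label equals that of its predecessor and its delay is zero. Otherwise it meets the deadline $r_\ell$ unless its first slot promotes $h$. This adds at most $\Lambda/\eta_N$ exceptions to the count in Appendix B.

*Proof of (4).* Split the events into $L$ classes by their index modulo $L$. Lemma 1 applies to each class, so at most $LB$ events are irregular.

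Call an event *marked* if it is irregular or its first slot promotes $h$. Call it *exposed* if it or one of its $L$ predecessors is marked. At most $G$ events are exposed.

Let $e_\ell$ be unexposed. All slots from $t_\ell-L$ to $t_{\ell+1}-1$ belong to unmarked events. Slot $t_\ell-L$, if it exists, closes before $e_\ell$ begins. During $e_\ell$, the output is therefore the true label of the pointer, or the default if no slot is closed.

Consider a run that begins at $t'\le t_\ell$ and has decision radius $r'$ under $h$. At all times $m\ge t'+r'-1$ in $e_\ell$, the pointer is at least $t'$. Indeed, if $t'\ge t_\ell-L$, slot $t'$ closes by age $r'$. Otherwise the pointer has already passed it.

Let the run of $e_\ell$ begin at $t$. The preceding paragraph shows that the output during $e_\ell$ is correct from time $t+r_\ell-1$ onward. Assume that $T_\ell\ge r_\ell$. Then $e_\ell$ meets its deadline in each of the following cases:

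- $t_\ell\ge t+r_\ell-1$, because the delay is zero;
- there is no preceding run, because the output changes at most once, from the default;
- the preceding run is at least as long as its decision radius, because the pointer stays in that run and the current one.

In the remaining case, $e_\ell$ begins in the first $r_\ell-1$ slots of its run, and the preceding run consists of undecidable events. A run contains at most one event of duration at least $r_\ell$ that begins so early. This case therefore occurs at most $N_h^{und}$ times. Adding the undecidable and the exposed events proves (4).

*Proof of (5).* By the argument above, a detected unexposed event has delay at most $r_\ell-1$. It remains to show that every detected event has delay below $4(\bar Z+L)$.

From time $t_\ell+\bar Z+1$ to the end of $e_\ell$, the available feedback is exactly that of the earlier events. In particular, $R^*$ is constant. From time $t''=t_\ell+\max\{\bar Z+1,R^*\}$ onward, the top tier gives slot $t_\ell$ a fixed label $c$.

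All lower tiers then assign $c$. For the slots $n\ge t''$, every voting or pledging rule also gives $c$, because it agrees with the label of the older slot $t_\ell$. Slot $t''$ closes by age $R^*$, since the vote at that age is nonempty and unanimous.

The output is thus constant from time $t''+R^*-1$ to the end of the event. This time is smaller than $t_\ell+4(\bar Z+L)$. ∎

## Appendix E: Proof of Theorem 3

Let $p=\lfloor(K-\epsilon-1)/2\rfloor\ge K/4-1$ and $W=2^p$. Read the predictions of $2p$ leaves as bits in $\{0,1\}$. The first $p$ are $x_1,\dots,x_p$, and the others encode an integer $k\in[0,W)$.

Let $b_d\in\{\pm1\}$ be the prediction of $v_d$. Unspecified predictions equal $+1$. In particular, the predictions on $\mathcal K_1$ are always constant. For $z\in\{0,\dots,W-1\}^p$ and $3\le d\le\epsilon$, define

$$h_{d,z}=\operatorname{sgn}\Big(\sum_jz_jx_j-k+\tfrac12+W(b_{d-1}+b_d)\Big)\in H_d .$$

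A *query* $(j,k)$ sets $x_j=1$ and the other $x$'s to zero. Write $\sigma_k(z_j)=\operatorname{sgn}(z_j-k+\frac12)$. On this query,

$$h_{d,z}=\begin{cases}b_d&\text{if }b_{d-1}=b_d,\\ \sigma_k(z_j)&\text{otherwise.}\end{cases} \tag{10}$$

*Part (a).* Draw $z$ uniformly, use $h_{L,z}$, and set $b_L=-1$. Determine each $z_j$ by a binary search of $p$ queries. Present each query in $g=\lfloor\bar Z/L\rfloor+1$ consecutive events of duration $L$, with feedback delay $\bar Z$.

No feedback on these $g$ events arrives before the last one ends. Their common label is uniform given everything the learner has seen by then. Each event therefore ends with a wrong output with probability $1/2$. Some fixed $z$ gives at least $gp^2/2$ expected mis-detections.

Finally, append two events with $x=0$, $k=1$ and $b_L=\pm1$. They differ only at $v_L$ and have opposite labels, so $\epsilon^I=L$.

*Part (b).* Let $\theta=1/(\epsilon+1)\le1/4$. For $K_0$ large enough, $p\ge2\log(1/\theta)$. We construct one phase for each odd $d=3,5,\dots\le\epsilon$.

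In phase $d$, every event is a query with $b_{d-1}=1$, $b_d=-1$, and $b_{d'}$ equal to the label for all $d'>d$. By (10), the rules of all later phases agree with these events, whatever their parameter $z$.

Within the phase, treat $j=1,\dots,p$ in turn. Keep an interval $I$ of candidates for $z_j$, initially $\{0,\dots,W-1\}$, and add events while $|I|\ge1/\theta$.

Let $o$ be the output in the first slot of the next event. It does not depend on that event's vector. Choose a sign $a$ with $\Pr(o=-a)\ge1/2$. Choose $k$ so that exactly $\lceil\theta|I|\rceil\le2\theta|I|$ candidates satisfy $\sigma_k=-a$.

Let $o'$ be the output in the $d$-th slot. It does not depend on the label, which affects only learners beyond distance $d$. There are two cases.

- If $\Pr(o'=-a)\ge1/4$, choose the label $a$. The event misses the deadline $d$ with probability at least $1/4$. At least a fraction $1-2\theta\ge2^{-4\theta}$ of $I$ survives.
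- Otherwise $\Pr(o=-a,\,o'=a)\ge1/4$. Choose the label $-a$. With probability at least $1/4$ the output is first right and then wrong, so the event is mis-detected. At least a fraction $\theta$ of $I$ survives.

Suppose that the two cases occur $A$ and $M$ times in the phase. Each interval shrinks from size $2^p$ to a positive size below $1/\theta$. Summing over $j$,

$$4\theta A+M\log(1/\theta)\ge p\,\big(p-\log(1/\theta)\big)\ge p^2/2 .$$

If some phase has $A\ge p^2/(16\theta)$, stop after it and set $L=d$. A surviving $h_{d,z}$ is consistent with the whole sequence, and $\mathbb EF_L\ge p^2(\epsilon+1)/64$.

Otherwise every phase has $M\ge p^2/(4\log(\epsilon+1))$. Let $L$ be the level of the last phase. Then

$$\mathbb EF_L\ge\Big\lfloor\frac{\epsilon-1}{2}\Big\rfloor\frac{p^2}{16\log(\epsilon+1)} .$$

Both alternatives prove the claim.

*Part (c).* Let the label be $b_L$, keep all other predictions constant, and delay each feedback by $L$ slots. Build the sequence in blocks. A block that starts at time $t-L$ takes one of three forms:

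1. one negative event of duration $L+2$;
2. a negative event and then a positive event, each of duration $L$;
3. a negative event of duration $L$, a positive event of duration 1, and a negative event of duration $L$.

Since $L\ge3$, the learner has the same information in all three forms through time $t+1$. It has the same information in forms 2 and 3 through time $t+L-1$.

Let $q_1$ be the probability of a positive output at $t$ or $t+1$. Let $q_2$ be the probability of a negative output at $t+L-1$ in forms 2 and 3.

Forms 1 and 2 contain no short event, and they contribute at least $q_1$ and $q_2$ to $\mathbb EF_L$. In form 3, the short event is mis-detected with probability at least $1-q_1$. The last event is right at $t+1$ and wrong at $t+L-1$ with probability at least $1-q_1-q_2$.

The best of the three forms thus increases $\mathbb EF_L-\gamma N_L^{dur}$ by at least

$$\max\{q_1,\ q_2,\ 2-\gamma-2q_1-q_2\}\ge(2-\gamma)/4 .$$

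Choose that form in every block. A block has at most three events, and the claim follows. ∎

## Appendix F: Proof of Theorem 4

Use the rules $h_{3,z}$ of Appendix E. Put

$$\theta=\frac{p^2}{120M},\qquad\lambda=\frac{160M}{N},\qquad N'=\lfloor N/p\rfloor\ge\frac{N}{2p}.$$

For $K_0$ large enough, the assumptions give $W^{-1/2}\le\theta\le1/4$ and $\lambda\le1$. Consequently $\ln(\theta W)\ge p/3$ and $\theta\lambda N'/2\ge p/3$.

Treat the coordinates $j$ in turn. Give each candidate for $z_j$ the weight $\mu=1$, and write $|\mu|$ for the total weight. Add up to $N'$ events, stopping early if some candidate has weight above $\theta|\mu|$.

For each event, choose a sign $a$ such that the first output equals $-a$ with probability at least $1/2$. Choose $k$ so that the set $S=\{z_j:\sigma_k(z_j)=a\}$ satisfies

$$\theta|\mu|\le\mu(S)\le2\theta|\mu| .$$

This is possible because $S$ is an initial or final segment and no single weight exceeds $\theta|\mu|$. Present the query $(j,k)$ with $b_2=a$. The second output does not depend on $b_3$. There are two cases.

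- If the second output equals $-a$ with probability at least $1/4$, set $b_3$ and the label to $a$. Multiply the weights in $S$ by $1+\lambda$. By (10), all candidates remain consistent, and those in $S$ have decision radius at most 2. For these candidates, the event misses its deadline with probability at least $1/4$.
- Otherwise set $b_3$ and the label to $-a$. Set the weights in $S$ to zero. The candidates outside $S$ remain consistent. As in Appendix E, the event is mis-detected with probability at least $1/4$.

Suppose that the cases occur $C_j$ and $M_j$ times. At the end,

$$|\mu|\ge W(1+\theta\lambda)^{C_j}(1-2\theta)^{M_j}\ge W\exp\big(\theta\lambda C_j/2-4\theta M_j\big).$$

Choose $z_j$ of largest final weight, and write this weight as $(1+\lambda)^{A_j}\le e^{\lambda A_j}$. Here $A_j$ counts the events of the first kind with $z_j\in S$.

If we stopped early, this weight exceeds $\theta|\mu|$, so $\lambda A_j+4\theta M_j\ge\ln(\theta W)$. Otherwise $C_j+M_j=N'$ and the weight is at least $|\mu|/W$. Since $\lambda\le1$, this gives $\lambda A_j+5\theta M_j\ge\theta\lambda N'/2$. In both cases $\lambda A_j+5\theta M_j\ge p/3$. Therefore

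$$\lambda\sum_jA_j+5\theta\sum_jM_j\ge p^2/3 .$$

If $\sum_jM_j\ge4M$, the expected number of mis-detections is at least $M$. Otherwise $\lambda\sum_jA_j\ge p^2/6$, and the consistent rule $h=h_{3,z}$ satisfies

$$\mathbb EF_h\ge\frac14\sum_jA_j\ge\frac{p^2N}{3840\,M}.$$

Repeating the last event extends the sequence to exactly $N$ events. ∎
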